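# THE PRICE OF LEAD-TIME LIQUIDITY: STORAGE AND REGRET IN BANDITS WITH DELAYED RENEWAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Delayed Replenishable Bandits with Knapsacks (BwDRK), a pull pays its cost at once and collects its replenishment later. We ask how much budget such a system must keep on hand, and how much reward it loses when it can keep less. We work with tagged delays of at most $\bar d$ rounds, a positive per-round income, and a storage limit $S$. We introduce a convex program whose value $\mathrm{Liq}(S,u)$ prices liquidity at a risk tolerance $u$, and show that it bounds regret against the instantaneous LP from both sides. On every instance, a learner that does not know the $K$ arms has regret at most $2T\,\mathrm{Liq}(S,u_-)+\widetilde{\mathcal O}(\sqrt{KT}+K(\bar d+S))$. If consumption is noisy in every direction, then every policy, even a fully informed one, has regret at least $T\,\mathrm{Liq}(S,u_+)-1$. The two tolerances differ by a factor $\widetilde{\mathcal O}(\sqrt K)$. When the LP is also nondegenerate, an explicit spectral formula locates, with the same slack, the storage at which regret changes from linear to square-root. The formula involves the complex internal rates of return of the optimal arms. Instances with the same LP and the same delay law can require storage of order $1$, $\bar d^{1/3}$ or $\bar d^{1/2}$, up to logarithms.

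## 1 INTRODUCTION

A system that pays before it is paid needs a buffer. An advertiser holds cash against conversions that are still to be credited, and a battery holds charge against purchases that are still to be delivered. Bandits with Knapsacks (Badanidiyuru et al., 2018) and its replenishable variants (Kumar & Kleinberg, 2022; Bernasconi et al., 2023) do not capture this need, because their resources move instantly.

The BwDRK model of Anonymous (2026) adds the lead time and raises the question of what liquidity costs. That paper bounds regret by learning terms plus a liquidity term that depends on the algorithm. It controls this term either through a reserve linear in $T$, which weakens the benchmark, or by assuming a buffer of $1+\bar d$. It gives no lower bound, and its Appendix D leaves the model with a storage limit unanalyzed.

We study that storage-limited model. Here the buffer is a real constraint: a surplus overflows and a shortage forces idleness. The optimal policy solves a control problem whose state contains the whole pending queue. We show that its loss is nevertheless bracketed by a convex program that involves only expected cash flows.

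The answer is not a function of the maximal delay, the mean delay, or even the delay distribution. Suppose that one optimal arm costs more today than another and has the larger net return. Repairing a shortage means pulling this arm more often, which first makes the shortage worse. The interest rate at which the two cash flows have equal present value is an internal rate of return. We show that any such rate with positive real part, real or complex, forces a buffer of order $\sqrt{\bar d}$ up to logarithms, on noisy nondegenerate instances. Without one, the buffer can be polylogarithmic.

**Contributions.** We prove three results.

- **A lower bound for all policies.** Under a noise assumption, every policy induces a feasible point of the convex program (Theorem 4.1).
- **A learner for every instance.** It attains twice the program's value at a smaller tolerance, plus $\widetilde{\mathcal O}(\sqrt{KT}+K(\bar d+S))$ (Theorem 4.2). It needs neither noise nor nondegeneracy. Splitting each pull into $\widetilde{\mathcal O}(K)$ smaller ones bridges the two tolerances (Proposition 4.3).
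- **An explicit storage threshold.** For noisy nondegenerate instances, we give a non-asymptotic criterion valid for any number of resources and any bounded delay laws (Theorem 4.5 and Corollary 4.6). Section 5 evaluates it.

## 2 MODEL AND BENCHMARK

There are $d$ resources and a set $\mathcal A$ of $K$ arms. Pulling $a_t$ draws $(R_t,\mathbf C_t,\mathbf G_t,E_t)$ from that arm's law, independently of the past. The reward is $R_t\in[0,1]$, the consumption and replenishment are $\mathbf C_t,\mathbf G_t\in[0,1]^d$, and $E_t$ is an integer delay. These four quantities may be dependent. The null arm $a_0$ has zero outcomes, and the other arms are productive. We write $r_a$ and $\bar{\mathbf c}_a$ for mean reward and mean consumption.

**Assumption 2.1 (Tagged bounded delays).** Always $0\le E_t\le\bar d$, with $\bar d$ known. Each arrival is observed together with the round that generated it. We put $D=\bar d+1$.

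Assumption 2.1 holds throughout. The next assumption is used only for lower bounds.

**Assumption 2.2 (Noisy consumption).** Every productive arm $a$ has $\Sigma_a:=\mathbb E_a[\mathrm{Cov}(\mathbf C\mid\mathbf G,E)]\succeq\sigma^2I$ for some $\sigma>0$.

**Budget dynamics.** The budget $\boldsymbol\rho T$ is released at a known rate $\boldsymbol\rho\in(0,1]^d$, with smallest coordinate $\rho_{\min}$. At most $S\ge1$ units of each resource can be stored. Starting from $\mathbf B_1=\mathbf 0$,

$$\mathbf F_t=\boldsymbol\rho-\mathbf C_t+\sum_{r\le t}\mathbf G_r\mathbb I\{r+E_r=t\},\qquad \mathbf B_{t+1}=\min\{S\mathbf 1,\mathbf B_t+\mathbf F_t\}.$$

A productive pull is allowed only if $\min_jB_{j,t}\ge1$. Any action sequence allowed here is also allowed in the original BwDRK model, where $\boldsymbol\rho T$ is given up front and storage is unlimited.

**Notation.** We use $|\cdot|$ for the Euclidean or Frobenius norm and $\int$ for the average over the circle $|z|=1$. For a power series $A(z)=\sum_{k\ge0}A[k]z^k$, put $\|A\|^2=\sum_k|A[k]|^2=\int|A|^2$, and let $\|A\|_\infty$ be its supremum norm on the disk. A series acts on sequences by $(Ay)_t=\sum_kA[k]y_{t-k}$, so $z$ is a one-round lag.

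Let $\ell=\log(2T)$. The constants $\kappa,\kappa_i$, and those hidden in $\lesssim$ and $\mathcal O$, depend only on $d$, $\rho_{\min}$, and the parameters $\sigma,\mu$ of any assumption invoked. They do not depend on $K,T,S,D$.

**Instantaneous LP.** The *cash-flow polynomial* of arm $a$ is

$$\varphi_a(z)=\mathbb E_a[\mathbf Gz^E]-\bar{\mathbf c}_a .$$

Let $\varphi$ be the $d\times K$ matrix with these columns. A mixture $x\in\Delta(\mathcal A)$ has surplus $s(x)=\boldsymbol\rho+\varphi(1)x$. Define

$$\mathrm{OPT}=\max\{r\cdot x: s(x)\ge0\},\qquad \mathrm{Reg}(T)=T\,\mathrm{OPT}-\mathbb E\sum_{t\le T}R_t .$$

Fix an optimal dual solution $(\nu,\lambda)$. Thus $\lambda\ge0$, $\mathrm{OPT}=\nu+\lambda\cdot\boldsymbol\rho$, and the reduced costs $\gamma_a=\nu-r_a-\lambda\cdot\varphi_a(1)$ are nonnegative. The null arm gives $\nu\ge0$, so $\|\lambda\|_1\le1/\rho_{\min}$ and $\gamma_a\le2/\rho_{\min}$. Every mixture satisfies

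$$\mathrm{OPT}-r\cdot x=\gamma\cdot x+\lambda\cdot s(x).\tag{1}$$

**Liquidity-aware benchmark.** A *hedge* for $\varphi$ is a triple $(X,Q,L)$ of real square-summable series, of sizes $d\times d$, $K\times d$ and $d\times d$, such that

$$(1-z)X+z\varphi Q+L=I,\qquad \mathbf 1^\top Q=0 .\tag{2}$$

Equation (2) accounts for a unit shock to the budget. The shock is held in storage ($X$), offset by changing later arm probabilities ($Q$), or absorbed by surplus that would otherwise overflow ($L$).

**Definition 2.3 (Price of liquidity).** A mixture $x$ is *$(S,u)$-admissible* if some hedge has rows satisfying

$$\|X_j\|\le uS,\qquad\|Q_a\|\le u\,x_a,\qquad\|L_j\|\le u\,s_j(x)\qquad(j\in[d],\ a\in\mathcal A).\tag{3}$$

Set $\mathrm{Liq}(S,u)=\mathrm{OPT}-\sup\{r\cdot x: x\text{ is }(S,u)\text{-admissible}\}$, with $\sup\emptyset=0$.

The constraints are jointly convex in $(x,X,Q,L)$. The value lies in $[0,1]$ and is nonincreasing in $S$ and $u$.

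## 3 OPTIMISTIC HEDGING ALGORITHM

The algorithm works in epochs. In each it chooses a mixture and a hedge optimistically, makes the hedge robust to estimation error, and applies it to the unexpected part of the cash flow.

### 3.1 OPTIMISTIC AND CLIPPED HEDGES

After $N_a$ completed pulls of arm $a$, let $\hat r_a$ and $\hat\varphi_a$ be the empirical means of $R$ and $\mathbf Gz^E-\mathbf C$. Define

$$\delta_a=\kappa_1\sqrt{\ell/N_a},\qquad \omega(x)=\sum_a\delta_ax_a,\qquad \hat s(x)=\boldsymbol\rho+\hat\varphi(1)x+2\omega(x)\mathbf 1 .$$

The *optimistic program* maximizes $\hat r\cdot x+\omega(x)$, to within $1/T$, over mixtures and hedges for $\hat\varphi$ that satisfy (3) with $\hat s$ in place of $s$. Its tolerance is

$$u_-=1/(\kappa_3\sqrt K\,\ell).$$

The estimates may be rounded to a fine grid, so that only finitely many programs occur and the choice of solution raises no measurability issue.

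For the chosen solution, write $\omega=\omega(x)$, $\hat s=\hat s(x)$ and $\eta=\kappa_2\ell\omega$. Let $Y$ be the matrix with rows

$$X_j/S,\qquad Q_a/x_a,\qquad L_j/(\hat s_j+\eta),\tag{4}$$

where $0/0=0$. A hedge of small norm can still be very large at some frequencies, where it would amplify estimation error. To prevent this, let $f$ be the outer function with $|f|^2=(1+\eta^2|Y|^2)^{-1}$ on the circle. That is, $f$ is a real series with this boundary modulus, $|f|\le1$ in the disk, and $\log f(0)=\int\log|f|$. The *clipped hedge* is $(fX,\ fQ,\ fL+(1-f)I)$.

### 3.2 PROTOCOL

Let $\theta=\rho_{\min}/16$. The constants $\kappa_1,\dots,\kappa_4$ are taken sufficiently large, in that order.

**Algorithm 1** (Optimistic hedging). First pull each arm $\lceil\kappa_4\ell^3\rceil$ times, playing $a_0$ whenever a productive pull is not allowed. Then repeat the following until round $T$.

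1. **Reset.** Play $a_0$ for $D+\lceil S/\rho_{\min}\rceil$ rounds. This empties the queue and fills the storage.
2. **Plan.** Solve the optimistic program and let $(X,Q,L)$ be the clipped hedge. If the program is infeasible, abort.
3. **Run.** Use local time $t=1,2,\dots$, with all sequences zero for $t\le0$. Put $\alpha=12\eta/\rho_{\min}$ and
$$\beta_t=(1-\alpha)\big(1-(1-\rho_{\min}/2)^{\lceil t/D\rceil}\big).$$
In each round:
   - Compute $v_t=-(Q\hat w)_{t-1}$. Abort if some $|v_{t,a}|>\theta x_a$ or some budget is below $1$.
   - Sample an arm from $p_t=\beta_tx+(1-\beta_t)e_{a_0}+v_t$.
   - Record $\hat w_t=\mathbf F_t-\boldsymbol\rho-(\hat\varphi p)_t$.
   - End the run if some arm's total count has reached $2N_a$.

To abort is to play $a_0$ until round $T$.

The choice of $\kappa_4$ ensures $\alpha\le1/2$ and $\omega\le\eta\le1$. Hence $\beta_t\ge4\theta$ and $0\le\hat s_j\le4$. Whenever $p_t$ is used, it is therefore a probability vector with

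$$3\theta x_a\le p_{t,a}\le2x_a+(1-\beta_t)\mathbb I\{a=a_0\}.\tag{5}$$

The algorithm never makes a disallowed pull.

## 4 ANALYSIS

We first ask what any policy must lose, then what a learner can guarantee, and finally how much storage makes the liquidity loss vanish. Proofs are in Appendix A.

### 4.1 Every policy pays for liquidity

**Theorem 4.1 (Lower bound).** *Under Assumption 2.2, let $T\ge D$ and $\delta\in(0,1/2]$. Every policy satisfies*

$$\mathrm{Reg}(T)\ge T\big(\mathrm{Liq}(S,u_+)-\delta\big),\qquad u_+=\kappa\sqrt{\log\big(K(S+D)/\delta\big)} .$$

*This includes policies that know all the laws and see $(\mathbf G_t,E_t)$ immediately after pull $t$.*

The proof correlates the budget, the actions and the overflow with past consumption noise. However nonlinear the policy is, these correlations satisfy (2) exactly. A nonnegative quantity can correlate with the noise only in proportion to its mean, up to a logarithm, and this gives (3).

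### 4.2 Learning the hedge

**Theorem 4.2 (Upper bound).** *On every instance with $2\le S\le T$ and $K,D\le T$, Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le2T\,\mathrm{Liq}(S,u_-)+\kappa\Big(\ell^{3/2}\sqrt{KT}+K\ell(D+S)\Big).$$

With $\delta=1/T$ in Theorem 4.1, the tolerances satisfy $u_+/u_-\lesssim\sqrt K\ell^{3/2}$. The next proposition gives a general bound on the price and interprets this gap.

**Proposition 4.3.**

*(a) If $u\le1$, then $\mathrm{Liq}(S,u)\le2/(\rho_{\min}u^2S)$.*

*(b) Let $\mathrm{Liq}^{(n)}$ refer to the instance whose delays are multiplied by an integer $n\ge1$. If $uS\ge1$, then $\mathrm{Liq}^{(n)}(nS,2u/\sqrt n)\le\mathrm{Liq}(S,u)$.*

Part (a), with $S=\sqrt T$, gives regret $\widetilde{\mathcal O}(K\sqrt T+KD)$ against the full LP in the original model. After a change of units, the instance in (b) is the same system with each pull split into $n$ independent pulls of size $1/n$. Physical storage and lead times are unchanged. A split with $n=\widetilde{\mathcal O}(K)$ bridges the two tolerances.

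### 4.3 The storage threshold

**Assumption 4.4 (Nondegenerate LP).** An optimal mixture $x^\star$ has support $\{b_0,\dots,b_m\}$, where $m\ge1$, and its set $\mathcal J$ of binding resources has size $m$. Let $\Phi(z)$ be the $m\times m$ matrix with columns $z(\varphi_{b_i}-\varphi_{b_0})$, restricted to $\mathcal J$. For some $\mu>0$:

- $x^\star_a\ge\mu$ on the support, and $\gamma_a\ge\mu$ off it;
- $\lambda_j\ge\mu$ on $\mathcal J$, and $s_j(x^\star)\ge\mu$ off it;
- the singular values of $\Phi(1)$ are at least $\mu$.

Counting zeros with multiplicity, define

$$J(S)=\sum_{\substack{|\zeta|<1\\ \det\Phi(\zeta)=0}}\frac{1-|\zeta|^2}{|1-\zeta|^2}+\int\frac{\log\det\big(I+S^2|1-z|^2(\Phi^*\Phi)^{-1}\big)}{|1-z|^2}.\tag{6}$$

The sum measures fluctuations that no reweighting of the optimal arms can cancel. The integral accounts for the limited range of arm probabilities.

**Theorem 4.5 (Spectral criterion).** *Under Assumption 4.4, $S\lesssim J(S)\lesssim D+S$ for all $S\ge1$. Moreover:*

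*(a) If $J(S)\le u^2S^2/\kappa$, then $\mathrm{Liq}(S,u)=0$.*

*(b) If $u\ge1/\rho_{\min}$ and $J(S)\ge\kappa u^2S^2$, then $\mathrm{Liq}(S,u)\ge S/D$.*

**Corollary 4.6 (Square-root or linear regret).** *Suppose Assumptions 2.2 and 4.4 hold.*

*(a) If $J(S)\le S^2/(\kappa K\ell^2)$, then in the range of Theorem 4.2, Algorithm 1 has regret $\widetilde{\mathcal O}(\sqrt{KT}+K(D+S))$.*

*(b) If $J(S)\ge\kappa S^2\log(2KD)$, then every policy has regret at least $TS/(2D)$ for every $T\ge D$.*

Thus the transition occurs where $J(S)/S^2$ passes through $1$, up to the factors displayed. For fixed $K$, storage $\widetilde{\mathcal O}(\sqrt D)$ suffices on every nondegenerate instance.

## 5 EXAMPLES

Assumptions 2.2 and 4.4 hold in this section, and $K$ is fixed. A *threshold* is meant in the sense of Corollary 4.6, up to logarithmic factors.

**Internal rates of return.** Fix each arm's law of $(R,\mathbf C,\mathbf G,\tau)$, with $\tau\in[0,1)$, and let $E=\lfloor D\tau\rfloor$. The present value of arm $a$ at interest rate $y$ is $\psi_a(y)=\mathbb E_a[\mathbf Ge^{-y\tau}]-\bar{\mathbf c}_a$. Let $\Psi$ have columns $\psi_{b_i}-\psi_{b_0}$, restricted to $\mathcal J$. We call a complex zero of $\det\Psi$ an *internal rate of return*.

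**Corollary 5.1.** *For large $D$, with constants depending on the fixed laws:*

*(a) If some internal rate of return has positive real part, then $J(S)\asymp D+S$. The threshold is $\sqrt D$.*

*(b) If $\tau$ has a density under each productive arm and $\inf_{\mathrm{Re}\,y\ge0}|\det\Psi(y)|>0$, then $J(S)\asymp S$. The threshold is polylogarithmic.*

**Equal costs.** Intermediate thresholds appear when the optimal arms differ only in their returns.

**Corollary 5.2.** *Let $m=1$, and let $b_0,b_1$ consume the binding resource at equal mean rates. Suppose only $b_1$ replenishes it, by an amount independent of the delay, and that $\Pr_{b_1}(E=k)$ is nonincreasing in $k\ge0$. Put*

$$S_0=\min\{k\in\mathbb N:\Pr\nolimits_{b_1}(E<k^2)\ge1/k\}.$$

*Then $J(S)\gtrsim SS_0$ for $1\le S\le S_0$, and $J(S)\lesssim SS_0\log^2(2DS)$ for $S\ge S_0$. The threshold is $S_0$.*

**Example 5.3 (One LP, one delay law, three thresholds).** Take one resource and $\rho=1/4$. Arm $b_0$ has reward $1$, mean cost $1/2$ and no return. Arm $b_1$ has reward $1/2$ and mean cost $g\in(0,1)$, and returns $g$ after a delay uniform on $\{0,\dots,\bar d\}$. Costs have positive variance and are independent of delays. The LP does not depend on $g$. For fixed $g$ and large $\bar d$, the threshold is:

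| $g<1/2$ | $g=1/2$ | $g>1/2$ |
|---|---|---|
| polylogarithmic | $\bar d^{1/3}$ | $\bar d^{1/2}$ |

## 6 CONCLUSION

With finite storage, the price of lead-time liquidity is bracketed by one convex program. The upper bound is attained without knowing the instance, and the lower bound holds for all policies when consumption is noisy. For nondegenerate LPs, the storage requirement is governed by the spectrum of the cash flows.

The two bounds use different tolerances, and we do not claim that their values are comparable on every instance. The program is infinite-dimensional, and we make no running-time claim.

## A OMITTED PROOFS

We prove the results in the order in which they were stated. Write $M_n=(1+z+\dots+z^{n-1})/n$ and $\bar M_n=(1-M_n)/(1-z)$. Then $\|M_n\|=n^{-1/2}$, $\|M_n\|_\infty=1$ and $\|\bar M_n\|\le\sqrt n$. The flow that pull $r$ causes in round $t$ is

$$\mathbf F_{r,t}=\mathbf G_r\mathbb I\{r+E_r=t\}-\mathbf C_r\mathbb I\{r=t\}.$$

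Its conditional mean given $a_r$ is $\varphi_{a_r}[t-r]$. Coefficients with negative index are zero.

### A.1 Lower bound

Let $\mathcal F_t$ be generated by the policy's random seed and the complete outcomes of pulls $1,\dots,t$. Then $a_t$ is $\mathcal F_{t-1}$-measurable. For $r\le T$, define the martingale differences

$$\xi_r=\mathbf C_r-\mathbb E[\mathbf C_r\mid a_r,\mathbf G_r,E_r],\qquad|\xi_r|\le\sqrt d .$$

**Lemma A.1 (Level-one inequality).** *Let $U\in[0,b]$ be a random variable, let $0<\epsilon\le b$, and put $\Lambda=\sqrt{2d\log(eb/\epsilon)}$. Then*
$$\Big(\sum_r|\mathbb E[U\xi_r]|^2\Big)^{1/2}\le\Lambda(\mathbb EU+\epsilon).$$

*Proof.* The left side equals $\mathbb E[U\Xi]$ for some $\Xi=\sum_r\langle k_r,\xi_r\rangle$ with deterministic $k_r$ and $\sum_r|k_r|^2=1$. Azuma's inequality gives $\Pr(\Xi>y)\le e^{-y^2/(2d)}$. Hence

$$\mathbb E[U\Xi]\le\Lambda\mathbb EU+b\,\mathbb E(\Xi-\Lambda)_+\le\Lambda\mathbb EU+\frac{bd}{\Lambda}e^{-\Lambda^2/(2d)}\le\Lambda(\mathbb EU+\epsilon).\qquad\square$$

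*Proof of Theorem 4.1.* For $1\le t\le T$, let $y_t=\mathbf B_{t+1}$ and $\pi_t=e_{a_t}$. Set both to zero for other $t$. Let $x=T^{-1}\sum_t\mathbb E\pi_t$, so that the expected reward is $T\,r\cdot x$.

Put $w_t=\sum_{r=1}^T(\mathbf F_{r,t}-\varphi_{a_r}[t-r])$, and define $o_t$ for all $t$ by

$$y_t-y_{t-1}=\boldsymbol\rho\,\mathbb I\{1\le t\le T\}+(\varphi\pi)_t+w_t-o_t .\tag{7}$$

For $t\le T$, $o_t$ is the overflow. Later terms consist of the final budget and the late arrivals. Thus $o$ is supported on $[1,T+D]$, with coordinates in $[0,S+D+1]$. Summing (7) gives $\sum_t\mathbb Eo_t=Ts(x)$.

If $x_{a_0}\ge1-\rho_{\min}/2$, then every $s_j(x)\ge\rho_{\min}/2$. The hedge $(0,0,I)$ shows that $x$ is $(S,u_+)$-admissible, and the theorem follows. Otherwise

$$\Sigma:=T\sum_ax_a\Sigma_a\succeq\tfrac12T\sigma^2\rho_{\min}I .$$

*Extracting a hedge.* For a bounded, finitely supported, adapted sequence $U$, define

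$$\mathcal TU(z)=\sum_t\sum_{r=1}^T\mathbb E[U_t\xi_r^\top]z^{t-r}.$$

Terms with $r>t$ vanish, so this is a polynomial. The map $\mathcal T$ is linear, commutes with polynomial filters, and annihilates deterministic sequences. Since $\pi$ is predictable, $\mathcal T\pi$ is divisible by $z$.

The summands of $w_t$ are martingale differences in $r$, so only the $r$-th can correlate with $\xi_r$. Within that summand only $-\mathbf C_r\mathbb I\{r=t\}$ contributes, by the definition of $\xi_r$. Therefore $\mathcal Tw=-\Sigma$, and (7) gives

$$-(1-z)\mathcal Ty+\varphi\,\mathcal T\pi-\mathcal To=\Sigma .$$

Define $X=-(\mathcal Ty)\Sigma^{-1}$, $zQ=(\mathcal T\pi)\Sigma^{-1}$ and $L=-(\mathcal To)\Sigma^{-1}$. Since $\mathbf 1^\top\pi$ is deterministic, $\mathbf 1^\top Q=0$. So $(X,Q,L)$ is a hedge.

*Bounding it.* Take $b=S+D+1$ and $\epsilon=\delta\rho_{\min}/(2K)$. Apply Lemma A.1 to each coordinate at each of the at most $2T$ times, and use the triangle inequality over $t$. With $u_0=2\Lambda/(\sigma^2\rho_{\min})$, this yields

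$$\|X_j\|\le u_0(S+2\epsilon),\qquad\|Q_a\|\le u_0(x_a+2\epsilon),\qquad\|L_j\|\le u_0(s_j(x)+2\epsilon).$$

Let $x^\circ$ choose a uniform arm with probability $\rho_{\min}/2$ and $a_0$ otherwise. Put $x'=(1-\delta)x+\delta x^\circ$. Then $x'_a\ge x_a/2+\epsilon$ and $s_j(x')\ge s_j(x)/2+\epsilon$. Hence $x'$ is $(S,2u_0)$-admissible, and $2u_0\le u_+$. Finally, $r\cdot x\le r\cdot x'+\delta$. $\square$

### A.2 Learning bound

If no mixture is $(S,u_-)$-admissible, then $\mathrm{Liq}(S,u_-)=\mathrm{OPT}$ and Theorem 4.2 is trivial. Assume otherwise.

**Lemma A.2 (Optimism).** *With probability at least $1-1/T$, every planning step satisfies*

$$|\hat r_a-r_a|\le\delta_a,\qquad\|\hat\varphi_a-\varphi_a\|_\infty\le\delta_a\qquad(a\in\mathcal A).\tag{8}$$

*When (8) holds, the optimistic program is feasible and $\gamma\cdot x+\lambda\cdot\hat s\le\mathrm{Liq}(S,u_-)+\mathcal O(\omega)$.*

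*Proof.* After a reset, all earlier pulls are complete. Each estimate is therefore a mean over an initial segment of that arm's i.i.d. outcomes. Apply Hoeffding's inequality with a union bound over arms, sample sizes, coordinates and $DT$ equally spaced points of the circle. The polynomials are $\sqrt dD$-Lipschitz there, so (8) follows.

Let $x'$ be admissible with hedge $(X',Q',L')$. Then $(X',Q',L'+z(\varphi-\hat\varphi)Q')$ is a hedge for $\hat\varphi$. Row $j$ of its last component has norm at most $u_-(s_j(x')+\omega(x'))\le u_-\hat s_j(x')$. So $x'$ is feasible for the optimistic program, with objective at least $r\cdot x'$.

It follows that the chosen $x$ has $\mathrm{OPT}-r\cdot x\le\mathrm{Liq}(S,u_-)+2\omega+1/T$. Now use (1), $\hat s\le s(x)+3\omega\mathbf 1$ and $\omega\ge1/T$. $\square$

**Lemma A.3 (Clipping).** *The clipped triple is a hedge for $\hat\varphi$. Each of its normalized rows $Y_i'$, defined as in (4), satisfies $\|Y_i'\|\lesssim\sqrt Ku_-$ and $\|Y_i'\|_\infty\le3/\eta$.*

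*Proof.* Multiplying (2) by $f$ and adding $(1-f)I$ gives the first claim. Next,

$$\|1-f\|^2\le2(1-f(0))\le-2\log f(0)=\int\log(1+\eta^2|Y|^2)\le\eta^2\|Y\|^2 .$$

Also $\|Y\|^2\le(2d+K)u_-^2$. On the circle, $|Y_i'|\le|f||Y_i|+|1-f|/\eta$ and $|f||Y|\le1/\eta$. Both bounds follow. $\square$

From now on $(X,Q,L)$ denotes the clipped hedge.

**Lemma A.4 (Closed loop).** *With probability at least $1-2/T$, (8) holds in every epoch and $|(Y_i'\hat w)_t|\le\theta$ for every row $i$ and every round $t$ of every run.*

*Proof.* Condition on the start of a run at which (8) holds. By Lemma A.3, the operator norm of $z(\varphi-\hat\varphi)Q$ on the disk is at most $3\omega/\eta\le1/2$. Hence $W=(I+z(\varphi-\hat\varphi)Q)^{-1}$ is analytic, with operator norm at most $2$.

Let $w_t=\mathbf F_t-\boldsymbol\rho-(\varphi p)_t$. Then $\hat w=w+(\varphi-\hat\varphi)(x\beta-zQ\hat w)$. By causality, throughout the run,

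$$Y_i'\hat w=Aw+b\beta,\qquad A=Y_i'W,\quad b=A(\varphi-\hat\varphi)x .$$

*Estimation error.* We have $\|b\|_\infty\le6\omega/\eta=6/(\kappa_2\ell)$. The Dirichlet kernel of order $n$ has $L^1$ norm $\mathcal O(\log(n+2))$, so $|\sum_{k\le n}b[k]|\lesssim1/\kappa_2$ for $n\le T$. The increments of $\beta$ are nonnegative and sum to at most $1$. Summation by parts gives $|(b\beta)_t|\lesssim1/\kappa_2$, which is at most $\theta/2$ for large $\kappa_2$.

*Noise.* Fix $t$, and set $Z_r=A[t-r-E_r]\mathbf G_r-A[t-r]\mathbf C_r$, with $Z_r=0$ after the run ends. During the run, $(Aw)_t$ is the sum of the $Z_r$, each centered given the complete outcomes of earlier pulls. We have $|Z_r|\le2\sqrt d\|A\|$. By (5), the conditional variances sum to at most

$$\sum_a2x_a\sum_r2d\big(\mathbb E_a|A[t-r-E]|^2+|A[t-r]|^2\big)\le8d\|A\|^2 .$$

For a martingale with increments bounded by $c$ and predictable variance at most $V$, Freedman's (1975) inequality bounds the probability of a deviation $y$ by $2\exp(-y^2/(2V+2cy/3))$. Take a union bound over runs, rows and times. With total failure probability at most $1/T$,

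$$|(Aw)_t|\lesssim\ell\|A\|\lesssim\ell\sqrt Ku_-=1/\kappa_3 .$$

This is at most $\theta/2$ for large $\kappa_3$. $\square$

*Proof of Theorem 4.2.* Work on the event of Lemma A.4 and fix a run. Put $h_t=\boldsymbol\rho+(\hat\varphi x\beta)_t$. The hedge identity gives

$$\mathbf F=h+(I-z\hat\varphi Q)\hat w=h+L\hat w+(1-z)X\hat w .\tag{9}$$

*The algorithm does not abort.* Write $\hat\varphi x=\hat g(z)-\hat c$, where $\hat g$ has nonnegative coefficients and $\hat c\in[0,1]^d$. Let $\beta'=\beta_{t-D}$. The sequence $\beta$ is nondecreasing, with $\beta_t-\beta'\le\frac12\rho_{\min}(1-\beta')$ and $1-\beta'\ge\alpha$. Therefore

$$\begin{aligned}h_{j,t}&\ge\rho_j-\beta_t\hat c_j+\beta'\hat g_j(1)\\&=\rho_j(1-\beta')-(\beta_t-\beta')\hat c_j+\beta'(\hat s_j-2\omega)\\&\ge\tfrac12\rho_{\min}(1-\beta')+\beta'\hat s_j-2\omega\ \ge\ \theta(\hat s_j+\eta).\end{aligned}$$

The last step uses that $\frac14\rho_{\min}(1-\beta')$ is at least both $\theta(1-\beta')\hat s_j$ and $3\eta$.

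By Lemma A.4, $h+L\hat w\ge0$. So (9) shows that the sum of $F_{j,t}$ over any interval of the run is at least $-2\theta S$. The storage is full at the start, and hence

$$B_{j,t+1}=S+\min_{0\le t'\le t}\sum_{r=t'+1}^tF_{j,r}\ge(1-2\theta)S\ge1 .$$

Lemma A.4 also gives $|v_{t+1,a}|\le\theta x_a$. Neither abort condition occurs.

*Regret.* Let $p_t$ denote the conditional law of $a_t$ in every round. Applying (1) to the expected arm frequencies gives

$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big[\gamma\cdot p_t+\lambda\cdot(\boldsymbol\rho+\mathbf G_t-\mathbf C_t)\big].\tag{10}$$

Each summand is $\mathcal O(1)$, so the failure event contributes $\mathcal O(1)$. Every completed run doubles a count, so there are $\mathcal O(K\ell)$ epochs. The resets contribute $\mathcal O(K\ell(D+S))$. Initialization contributes $\mathcal O(\min\{T,K\ell^3\})=\mathcal O(\ell^{3/2}\sqrt{KT})$.

Consider a run of length $n$. At most $D$ units of each resource are in flight when it ends. Also $h_t\le\hat s+(1-\beta_t)\mathbf 1$ and $\sum_{t\le n}(1-\beta_t)\le\alpha n+2D/\rho_{\min}$. By (5), (9) and Lemma A.4, the run contributes to (10) at most

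$$2n(\gamma\cdot x+\lambda\cdot\hat s)+\mathcal O(\eta n+D+S)\le2n\,\mathrm{Liq}(S,u_-)+\mathcal O(\ell\omega n+D+S),$$

where the inequality is Lemma A.2.

Finally, (5) gives $\omega\lesssim\sum_ap_{t,a}\delta_a$ in each round of a run. Counts at most double within a run, so

$$\mathbb E\sum_{\text{runs}}\omega n\lesssim\mathbb E\sum_a\sum_{k\le N_a(T)}\sqrt{\ell/k}\lesssim\sqrt{\ell KT},$$

where $N_a(T)$ is the final count of arm $a$. Adding the contributions proves the theorem. $\square$

*Proof of Proposition 4.3.* (a) Let $\alpha=2/(\rho_{\min}u^2S)$, which we may assume is below $1$. Mix an LP optimum with weight $\alpha$ on $a_0$. The surplus is then at least $\alpha\boldsymbol\rho$, and the reward lost is at most $\alpha$. The hedge $(\bar M_nI,0,M_nI)$ with $n=\lfloor u^2S^2\rfloor$ satisfies (3).

(b) The new cash-flow matrix is $\varphi(z^n)$. Substitute $z^n$ in (2), multiply by $M_n$, and use $1-z^n=n(1-z)M_n$. This produces the hedge

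$$\big(nM_n^2X(z^n)+\bar M_nI,\quad z^{n-1}M_nQ(z^n),\quad M_nL(z^n)\big).$$

For any series $A$, we have $\|M_nA(z^n)\|=\|A\|/\sqrt n$. The row norms are thus at most $2\sqrt n\,uS$, $ux_a/\sqrt n$ and $us_j(x)/\sqrt n$, as required. $\square$

### A.3 Spectral criterion

We use the matrix Fejér–Riesz theorem (see Dritschel & Rovnyak, 2010). A matrix trigonometric polynomial that is positive definite on the circle equals $\Theta^*\Theta$ there, for a polynomial $\Theta$ that is invertible on the closed disk. The factor is unique up to a constant unitary on the left.

**Lemma A.5.** *$J(S)$ is the minimum of $\|X\|^2+S^2\|Q\|^2$ over real square-summable $m\times m$ series with $(1-z)X+\Phi Q=I$.*

*Proof.* Factor $\Phi^*\Phi+S^2|1-z|^2I=\Theta^*\Theta$, normalized so that $\Theta(1)=\Phi(1)$. Uniqueness makes $\Theta$ real. The matrix

$$N=\begin{pmatrix}\Phi\Theta^{-1}\\S(1-z)\Theta^{-1}\end{pmatrix}$$

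satisfies $N^*N=I$ on the circle and $N(1)=\binom I0$.

For a feasible pair put $V=\binom{X}{-SQ}$, so that $(1-z)V=N(1)-N\Theta Q$. The choice $Q=\Theta^{-1}$ is feasible and gives $V_0=(N(1)-N)/(1-z)$. In general $V=V_0+NU$, where

$$U=\frac{I-\Theta Q}{1-z}=X-\frac{\Theta-\Phi}{1-z}\,Q$$

is square-summable. On the circle, $N^*V_0=(N(1/z)^\top N(1)-I)/(1-z)$ contains only negative powers of $z$. Hence $V_0$ is orthogonal to $NU$, and the minimum is $\|V_0\|^2$.

To evaluate it, note that $\int|1-z^k|^2/|1-z|^2=k$. So every real series $q$ analytic on the closed disk satisfies

$$\int\frac{2\,\mathrm{Re}(q(1)-q)}{|1-z|^2}=q'(1).\tag{11}$$

Take $q=\mathrm{tr}(\Phi\Theta^{-1})$, for which $|N(1)-N|^2=2\,\mathrm{Re}(q(1)-q)$. This gives

$$\|V_0\|^2=(\log\det\Phi)'(1)-(\log\det\Theta)'(1).$$

We claim that every real polynomial $p$ with $p(1)\ne0$ satisfies

$$\frac{p'(1)}{p(1)}+\int\frac{\log|p/p(1)|^2}{|1-z|^2}=\sum_{|\zeta|<1,\ p(\zeta)=0}\frac{1-|\zeta|^2}{|1-\zeta|^2}.\tag{12}$$

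If $p$ has no zeros in the closed disk, this is (11) for $\log(p/p(1))$. Zeros on the circle are handled by using $p(rz)$ and letting $r\uparrow1$. Dominated convergence applies, because the numerator is smooth and even in the angle near $z=1$ and has only logarithmic singularities elsewhere.

Finally, replace each factor $z-\zeta$ with $|\zeta|<1$ by $1-\bar\zeta z$. This preserves the modulus on the circle and lowers $p'(1)/p(1)$ by $(1-|\zeta|^2)/|1-\zeta|^2$. The claim follows. Subtracting (12) for $\det\Theta$ from (12) for $\det\Phi$ gives (6). $\square$

*Proof of Theorem 4.5.* Since $\|\Phi\|_\infty\lesssim1$, the arc $|1-z|\le1/S$ contributes $\gtrsim S$ to (6).

Let $H=(I-\Phi\,\Phi(1)^{-1})/(1-z)$. It has at most $D$ coefficients, each $\mathcal O(1)$, so $\|H\|^2\lesssim D$ and $\|H\|_\infty\lesssim D$. With $n=\lceil S\rceil$, the feasible pair $(\bar M_nI+M_nH,\ M_n\Phi(1)^{-1})$ shows that $J(S)\lesssim D+S$.

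(a) Put $u'=u/\sqrt\kappa$. The minimizing pair has $\|X\|\le u'S$ and $\|Q\|\le u'$. Since $S\lesssim J(S)$, we also have $S^{-1/2}\lesssim u'$.

Extend the pair by zero columns outside $\mathcal J$. Assign the rows of $Q$ to $b_1,\dots,b_m$, set $Q_{b_0}=-\sum_{i\ge1}Q_{b_i}$, and give the other arms zero rows. Set $L_j=0$ for $j\in\mathcal J$. For $j\notin\mathcal J$, set

$$X_j=\bar M_ne_j^\top,\qquad L_j=M_ne_j^\top-z(\varphi Q)_j .$$

This is a hedge whose rows have norms $\mathcal O(u'S)$, $\mathcal O(u')$ and $\mathcal O(u')$. For large $\kappa$, the margins in Assumption 4.4 give (3) at $x^\star$.

(b) The null arm is admissible, with hedge $(0,0,I)$, so the admissible set is nonempty. Let $x$ be any admissible mixture and put $\epsilon=\mathrm{OPT}-r\cdot x\le1$. By (1), both $\sum_{j\in\mathcal J}s_j(x)$ and the mass of $x$ off the support are at most $\epsilon/\mu$.

Take the $\mathcal J\times\mathcal J$ block of (2) and eliminate $Q_{b_0}$. Moving the off-support arms into the last term gives

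$$(1-z)\widetilde X+\Phi\widetilde Q+\widetilde L=I,\qquad\|\widetilde X\|\lesssim uS,\quad\|\widetilde Q\|\lesssim u,\quad\|\widetilde L\|\lesssim u\epsilon .$$

The pair $(\widetilde X+H\widetilde L,\ \widetilde Q+\Phi(1)^{-1}\widetilde L)$ is feasible in Lemma A.5. Thus $J(S)\lesssim u^2(S^2+D^2\epsilon^2)$. For large $\kappa$ this forces $\epsilon\ge S/D$. $\square$

*Proof of Corollary 4.6.* Part (a) combines Theorems 4.2 and 4.5(a). In part (b), the bound $J(S)\lesssim D+S$ forces $S\le D$ when $\kappa$ is large. Take $\delta=1/(2D)$ in Theorem 4.1. Then $u_+^2\lesssim\log(2KD)$, and Theorem 4.5(b) applies. $\square$

### A.4 Examples

*Proof of Corollary 5.1.* (a) As $D\to\infty$, $\Phi(e^{-y/D})\to\Psi(y)$ locally uniformly, and $\det\Psi(0)\ne0$. Let $y_0$ be a zero of $\det\Psi$ with $\mathrm{Re}\,y_0>0$. By Hurwitz's theorem, $\det\Phi$ has a zero $e^{-y_D/D}$ with $y_D\to y_0$. It contributes $(2\,\mathrm{Re}\,y_0/|y_0|^2+o(1))D$ to (6). Theorem 4.5 supplies the remaining bounds.

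(b) Let $\Phi_0=\Phi/z$. We claim that $\Phi_0(e^{-y/D})-\Psi(y)\to0$ uniformly on the set $\mathrm{Re}\,y\ge0$, $|\mathrm{Im}\,y|\le\pi D$. The difference is $\mathcal O(|y|/D)$, which handles bounded $y$.

For large $|y|$, approximate the density of the measure $\mathbb E_a[\mathbf G\,\mathbb I\{\tau\in\cdot\}]$ within $\epsilon$ in $L^1[0,1]$ by a smooth function. Integration by parts and summation by parts then bound the replenishment terms of both matrices by $\mathcal O(\epsilon)+\mathcal O_\epsilon(1/\min\{|y|,D\})$. Their cost terms agree, so the claim follows.

For large $D$, the inverse $\Phi_0^{-1}$ is therefore analytic and $\mathcal O(1)$ on the closed disk. With $n=\lceil S\rceil$, the feasible pair $((1+z\bar M_n)I,\ M_n\Phi_0^{-1})$ gives $J(S)\lesssim S$. $\square$

*Proof of Corollary 5.2.* Here $\Phi=\bar g\,zq$, where $q(z)=\mathbb E_{b_1}z^E$ and $\mu\le\bar g\le1$. Write $\Pi(n)=\Pr_{b_1}(E<n)$.

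*Lower bound.* A feasible pair has $X[i]=1-\bar g\sum_{r<i}\Pi(i-r)Q[r]$. For $i\le n$, this gives $|1-X[i]|\le\Pi(n)\sqrt n\|Q\|$. Splitting on whether the right side exceeds $1/2$,

$$J(S)\ge\tfrac14\min\{n,\ S^2/(n\Pi(n)^2)\}.$$

If $S\le k:=S_0-1$, take $n=\lfloor kS\rfloor$. Then $\Pi(n)<1/k$ and $J(S)\ge kS/8$. The remaining $S\le S_0$ follow because $J$ is nondecreasing and at least $1$.

*Upper bound.* Since $q[k]$ is nonincreasing, the function

$$(1-z)q=q[0]-\sum_{k\ge1}(q[k-1]-q[k])z^k$$

has positive real part in the open disk. So does its reciprocal $\chi$. In particular, the sum in (6) equals $1$.

For $n=1,2,4,\dots$, let $I_n$ be the part of the circle where $1/n<|1-z|\le2/n$. For $p\in[1/2,1)$, we have $|\chi|^p\le\mathrm{Re}(\chi^p)/\cos(p\pi/2)$. The Poisson kernel at $1-1/n$ is $\gtrsim n$ on $I_n$, and $\chi(1-1/n)\le en/\Pi(n)$. Put $U=S|1-z|/|q|=S|1-z|^2|\chi|$. The Poisson formula and Fatou's lemma give

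$$n\int_{I_n}U^p\lesssim\frac1{1-p}\Big(\frac S{n\Pi(n)}\Big)^p .$$

The set $I_n$ contributes $\lesssim n^2\int_{I_n}\log(1+U^2)$ to (6), and $\log(1+U^2)\le4\log(1+U^p)$. There are three ranges.

- For $n<S_0^2$, take $p=1/2$ and use Jensen's inequality and $\Pi(n)\ge1/D$. The contribution is $\lesssim n\log(2DS)$.
- For $S_0^2\le n\le8D$, take $p=1-1/\log(8D)$ and use $\Pi(n)\ge1/S_0$. The contribution is $\lesssim SS_0\log(8D)$.
- On the remaining arc, $|1-z|\le1/(4D)$, so $|q|\ge3/4$. Its total contribution is $\lesssim S$.

Summing over $n$ proves the bound for $S\ge S_0$. $\square$

*Verification of Example 5.3.* The LP puts weight $1/2$ on each productive arm, with $\lambda=1$, $\gamma_{a_0}=1/2$ and $\Phi(1)=1/2$. So Assumption 4.4 holds, and

$$\Psi(y)=\tfrac12-g+g\,\frac{1-e^{-y}}y .$$

If $g>1/2$, then $\Psi$ changes sign on $(0,\infty)$, and Corollary 5.1(a) applies. If $g=1/2$, Corollary 5.2 applies with $S_0=\lceil D^{1/3}\rceil$.

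If $g<1/2$ and $\mathrm{Re}\,y\ge0$, both terms of $y\Psi(y)=(\frac12-g)y+g(1-e^{-y})$ have nonnegative real part. A zero would need $e^{-y}=1$ and then $y=0$, where $\Psi=1/2$. Since $\Psi\to\frac12-g$ at infinity in this half-plane, Corollary 5.1(b) applies. $\square$

## B RELATED WORKS

**Bandits with knapsacks and replenishment.** The model and the question come from Anonymous (2026). Optimism for BwK is due to Badanidiyuru et al. (2018) and Agrawal & Devanur (2014). Kumar & Kleinberg (2022) steer budgets by perturbing an LP mixture, as we do, but without delay. Bernasconi et al. (2023) and Chiefari et al. (2026) also credit renewal immediately. For online linear programming without lead times, Chen et al. (2026) note that capacity $\widetilde{\mathcal O}(\sqrt T)$ suffices in general, and $\mathcal O(\log T)$ in their finite-support case. We know of no earlier storage–regret bounds for delayed renewal.

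**Inventory with random lead times.** Stolyar & Wang (2022) show that exponential lead times allow inventory below the square-root scale, and Wang (2026) studies policies based on a weighted inventory position. These are single-item backlog models with known distributions, and they are not special cases of ours. Corollary 5.2 quantifies the analogous effect in BwDRK.

**Linear control.** It is classical that non-minimum-phase zeros limit regulation (Åström, 1970; Qiu & Davison, 1993). Formulas of the type in Lemma A.5, with a control penalty, appear in Chen et al. (2003); we prove it only for completeness. Feeding back model residuals is internal model control (Garcia & Morari, 1982). Convex parameterization by closed-loop responses, and its use in learning, follow Wang et al. (2019) and Dean et al. (2018). The new step is to show that such a program governs a discrete bandit with hard constraints, over all policies, and that it can be learned at the bandit rate.

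**Analytic tools.** Lemma A.1 is a martingale form of the level-one inequality (Talagrand, 1996). Truncation by outer functions and the Kolmogorov estimate used for Corollary 5.2 are standard in Hardy space theory (Garnett, 1981).
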